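# A Square-Root Limit on Automating Data Annotation under Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that screen people are often retrained on their own past decisions, while the people being screened adapt their features to be accepted. This loop can end with everyone accepted, and the usual safeguard is a large share of human-annotated samples. This paper determines how many human annotations are needed when the classifier is flexible. In $d\ge2$ dimensions, we show that every learner that accepts a ball of radius $\gamma$ around its positive samples collapses when retrained on about $\gamma^{-(d-1)/2}$ model annotations per round. A matching bound keeps local learners stable below this number. For the nearest neighbor rule with $K$ fresh, error-free human annotations per round, the critical number of model annotations is therefore $K^{(d-1)/(2d)}<\sqrt K$, up to logarithmic factors. Just above it, everyone is accepted although the error on held-out human annotations tends to zero. The same threshold governs the stability of noise-tolerant $k$-nearest neighbor rules. If all past data are kept, about $n^{1/2+1/(2d)}$ model annotations overturn $n$ human annotations. Last, we give a filter that stabilizes the dynamics, and show that without it group size alone can produce a lasting gap in acceptance rates.

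## 1 Introduction

People who are evaluated by a machine learning model have a reason to adapt to it. *Strategic classification* [2] describes them as agents who pay a cost to change their features and obtain a positive decision. When the model is retrained, these changed features enter its training data. Since human annotation is expensive, their labels may come from the model itself.

Xie and Zhang [1] formulated this process with $K$ human-annotated and $N$ model-annotated samples per round. For linear classifiers, they argue that the acceptance rate tends to one when $K/N$ is below a threshold, whose value they leave undetermined. At the other extreme, they treat $K/N\to\infty$ as training on human annotations alone. Results on non-strategic feedback loops support this view, since a sufficient share of real data stabilizes retraining [3, 4, 6].

To see why the share can be misleading, consider a lender who decides each application as the most similar case on file was decided. An applicant moves to the cheapest accepted profile and is filed as a positive case. The next model accepts a neighborhood of this profile, so the acceptance region gains a bump of some small radius $\gamma$. A human-annotated sample falls in the bump with probability about $\gamma^d$. Applicants, however, seek it out. A sideways step of length $\sqrt\gamma$ lengthens their path by only about $\gamma$, so the bump attracts a fraction $\gamma^{(d-1)/2}$ of them, and each visit pushes it further. With $\gamma\approx K^{-1/d}$, this suggests that $K^{(d-1)/(2d)}$ applicants per round can keep the boundary moving.

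We prove that this is the true threshold. We ask: 1) How many model annotations can a given number of human annotations support? 2) Does held-out accuracy reveal a collapse? 3) Do noise-tolerant learning and data accumulation prevent it?

To our knowledge, no earlier work identifies a sublinear annotation threshold under strategic feedback. The geometric step is close to an argument of Anand and Devroye [10] for random trees in the plane. App. A discusses this and other related work. Our contributions are:

1. We prove a collapse theorem for all learners with a margin and a matching stability theorem for all local learners (Sec. 3.1–3.2). Both concern the finite-sample process.
2. We locate the threshold of nearest neighbor rules at $N=K^{(d-1)/(2d)}$, up to logarithmic factors. Stability thus requires **more than quadratically many** human annotations, $K\approx N^{2d/(d-1)}$. Near the threshold, held-out accuracy does not reveal the collapse (Sec. 3.3).
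3. We show that a vanishing share of model annotations causes collapse even when all data accumulate (Sec. 3.4).
4. We give an intervention that works for every $N$ (Sec. 3.5) and derive a consequence for group fairness (Sec. 4).

## 2 Problem Formulation

Agents have features in a convex body $\mathcal X\subset\mathbb R^d$, $d\ge2$. The feature distribution $P_X$ has a density bounded above and away from zero on $\mathcal X$. An agent with features $x$ is qualified with probability $\eta(x)$, where $\eta$ is continuous almost everywhere. We write $E^{+s}$ for the set of points of $\mathcal X$ within distance $s$ of $E$, and $B(z,s)=\{z\}^{+s}$.

**Agent best response.** Acceptance is worth $1$, and changing features has a positive definite quadratic cost. After a linear change of coordinates, $\mathcal X$ has diameter $1$ and moving from $x$ to $z$ costs $|z-x|^2/R^2$. We assume $R<1$. The classifier $f_t$ of round $t$ has a closed acceptance region $A_t\subseteq\mathcal X$. Put
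$$D_t(x)=\operatorname{dist}(x,A_t).$$
An agent with $D_t(x)\le R$ moves to a nearest point of $A_t$, with ties broken by a fixed measurable rule. All other agents stay and are rejected.

**Human-annotated samples.** These have independent features from the prior-best-response distribution $P_X$, and are labeled $1$ with probability $\eta^o(x)$. Systematic bias is allowed, so $\eta^o$ may differ from $\eta$. The batch $\mathcal S_{o,t}$ has $K$ samples unless stated otherwise.

**Model-annotated samples.** In round $t$, $N$ new agents are drawn independently from $P_X$ and best respond to $f_t$. Their resulting features, labeled by $f_t$, form $\mathcal S_{m,t}$. Thus agents respond to the classifier that judges them, as in [2], whereas in [1] they respond one round late.

**Classifier's retraining process.** The classifier $f_t$ is trained on $\mathcal S_t$, where $\mathcal S_0=\mathcal S_{o,0}$. We study both update rules of [1]:
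$$\text{recent: }\ \mathcal S_{t+1}=\mathcal S_{m,t}\cup\mathcal S_{o,t+1},\qquad\quad \text{cumulative: }\ \mathcal S_{t+1}=\mathcal S_t\cup\mathcal S_{m,t}\cup\mathcal S_{o,t+1}.$$
For odd $k=2\kappa-1$, let $\rho_+(x)$ and $\rho_-(x)$ be the distances from $x$ to the $\kappa$-th nearest positive and negative samples. The *$k$-nearest neighbor rule* ($k$-NN) accepts $x$ when $\rho_+(x)\le\rho_-(x)$. This is majority vote, with distance ties resolved in favor of acceptance.

**Acceptance rate and qualification rate.** Let $z_t(x)$ be the response of agent $x$ to $f_t$. We track the three welfare measures of [1], conditionally on $f_t$:
$$a_t=P_X(D_t\le R),\qquad q_t=\mathbb E_{x\sim P_X}\,\eta(z_t(x)),\qquad \Delta_t=|a_t-q_t|.$$
Let $\bar q=\mathbb E_{x\sim P_X}\,\eta(x)$ be the qualification rate when nobody improves.

## 3 Dynamics of the Agents and Model

To speak of stability, we need a region that the human annotations determine.

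**Assumption 3.1.** There are a nonempty compact set $\Omega_0\subseteq\mathcal X$, a radius $r_0\in(0,1]$ and $\beta\in(0,\frac12]$ such that $\eta^o\ge\frac12+\beta$ on $\Omega=\Omega_0^{+r_0}$ and $\eta^o\le\frac12-\beta$ outside $\Omega$. The annotations are *noiseless* if $\beta=\frac12$.

For example, $\Omega$ can be an axis-parallel halfspace in a box, or a closed region with $C^2$ boundary in the interior of $\mathcal X$. Deploying $\Omega$ itself gives the acceptance rate $a^*=P_X(\Omega^{+R})$. The case of interest is $a^*<1$.

Fix any $b\ge1$. *With high probability* means with probability at least $1-K^{-b}$ for all large $K$. Positive constants $c,C$ may depend on $b,d,\mathcal X,P_X,R,\eta^o,r_0,\beta$ and may change between occurrences.

### 3.1 Applicant welfare: collapse of learners with a margin

We first consider learners that generalize a little from each positive sample.

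**Definition 3.2 (Margin).** A learner has margin $\gamma$ if two conditions hold for every round $t$ and every positive sample $z$ of $\mathcal S_{m,t}$. First, $z\in A_{t+1}$. Second, conditionally on the history up to and including $\mathcal S_{m,t}$, the inclusion $B(z,\gamma)\subseteq A_{t+1}$ has probability at least $\frac12$.

**Theorem 3.3 (Collapse).** *Let $0<r\le R/4$, $T\ge1$, $\alpha\in(0,1)$ and $L=\log(T/(r\alpha))$. Suppose that $A_0\ne\emptyset$, the learner has margin $\gamma\le cr/L$, and*
$$N\ge CL\,r^{-(d+1)/2}\,\gamma^{-(d-1)/2}.$$
*With probability at least $1-\alpha$, every round $8/\gamma\le t\le T$ has $\sup_xD_t(x)\le4r$, and hence $a_t=1$.*

The proof is in App. B.2. The theorem makes no further assumption on the human annotations, the hypothesis class, or the treatment of older data. For instance, it applies to the large-margin Lipschitz classifiers of [14], and to any network that fits its data with a nearly minimal Lipschitz constant.

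**Proposition 3.4.** *Consider the recent process under Assumption 3.1 with noiseless annotations. Let $f_t=\mathbf 1(h_t\ge\frac12)$, where $h_t\ge1$ on positive samples and $h_t\le0$ on negative samples. Suppose the Lipschitz constant of $h_t$ is within a fixed factor of the smallest possible. If $N\ge K^{(d-1)/(d+1)}\log^2K$, then with high probability $a_t=1$ for all $C(KN)^{1/d}\le t\le K^b$, where $C$ also depends on that factor.*

### 3.2 Applicant welfare: stability of local learners

The converse concerns learners in which each sample has a bounded range of influence.

**Definition 3.5 (Locality).** Let $0<\Gamma\le r_0/4$ and $\Omega^-=\Omega_0^{+(r_0-\Gamma)}$. Let $Z_t$ be the set of positive model-annotated samples in $\mathcal S_t$. The classifier $f_t$ is $\Gamma$-local if
$$\Omega^-\subseteq A_t\subseteq(\Omega\cup Z_t)^{+\Gamma}.$$

**Theorem 3.6 (Stability).** *Let $m,T\ge1$ be integers. Put $W=N$ for the recent process and $W=NT$ for the cumulative process. The probability that $f_0,\dots,f_T$ are all $\Gamma$-local and $A_t\not\subseteq\Omega^{+m\Gamma}$ for some $t\le T$ is at most*
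$$NT\,\big(CW(m\Gamma)^{(d-1)/2}\big)^{m-1}.$$

The proof is in App. B.3. Taking $m$ logarithmic shows that the recent process is stable when $N$ is slightly below $\Gamma^{-(d-1)/2}$. Thms. 3.3 and 3.6 therefore determine the threshold, up to logarithmic factors, of every learner whose margin and locality radius agree up to logarithmic factors.

### 3.3 The annotation threshold and its effect on welfare

Nearest neighbor rules act at scale about $K^{-1/d}$. Put
$$N^*=K^{(d-1)/(2d)},\qquad \ell=\max(k,\log K).$$
Let $f_t^o$ denote the same rule trained on $\mathcal S_{o,t}$ alone.

**Theorem 3.7 (Annotation threshold).** *Consider the recent process with $1$-NN, under Assumption 3.1 with noiseless annotations. The following hold with high probability, uniformly over $t\le K^b$.*

1. *If $N\le\ell^{-d/2}N^*$, then $a_t=a^*+o(1)$.*
2. *If $N\ge\ell^{2d+1}N^*$ and $t\ge CK^{1/d}$, then*
$$a_t=1,\qquad q_t=\bar q+o(1),\qquad \Delta_t=1-\bar q+o(1).$$
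3. *For every $N$, we have $P_X(f_t\ne f_t^o)\le CN\ell/K$ and $P_X(f_t^o\ne\mathbf 1_\Omega)\le C(\ell/K)^{1/d}$.*

Take $N$ just above the threshold. Model annotations then form an $o(K^{-1/2})$ share of the training set, and they change the held-out error by $o(K^{-1/2})$. Nevertheless, every agent is accepted and the gain from improvement disappears. The acceptance region has acquired small pieces of negligible total volume, and every agent is close to one of them.

Strategic behavior is responsible for this. If agents do not move, $A_t$ stays within distance $o(1)$ of $\Omega$ for all $N\le cK/\ell$ (App. B.4).

The $1$-NN rule trusts every label. The threshold persists for rules that outvote isolated labels, because best responses concentrate on a few points.

**Theorem 3.8 (Noisy annotations).** *Consider the recent process with $k$-NN under Assumption 3.1, where $C\log K\le k\le K^{o(1)}$. Parts 1 and 3 of Thm. 3.7 still hold. If $N\ge\ell^{2d+1}N^*$, then with high probability the following holds in every window of $\lceil C(K/k)^{1/d}\rceil$ consecutive rounds before round $K^b$: each $x\in\mathcal X$ has $D_t(x)\le R$ in at least a fraction $c$ of the rounds. In particular, the average of $a_t$ over the window is at least $a^*+c(1-a^*)-o(1)$.*

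The proofs are in App. B.4 and B.5.

### 3.4 Dynamics under data accumulation

Keeping all past data prevents several forms of model collapse [5, 19]. Under strategic feedback, a vanishing share of model annotations still suffices.

**Theorem 3.9 (Accumulation).** *Consider the cumulative process with $1$-NN and fixed $N$. Let $T=\lceil n^{(d+1)/(2d)}\log^{3d+6}n\rceil$, with $n\to\infty$.*

1. *Let $\eta^o$ be arbitrary. Suppose human annotations arrive on any deterministic schedule, with at most $n$ of them in $\mathcal S_T$. The probability that $\mathcal S_0$ contains a positive sample and $a_t<1$ for some $t\ge T$ tends to zero.*
2. *Suppose Assumption 3.1 holds with noiseless annotations, and there are exactly $n$ human annotations, all in $\mathcal S_0$. With probability tending to one, $P_X(f_T\ne\mathbf 1_\Omega)=o(1)$, and $a_t=a^*+o(1)$ for all $t$ with $Nt\le n^{(d-1)/(2d)}\log^{-d/2}n$.*

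Up to logarithmic factors, the total number of model annotations that overturns $n$ human annotations thus lies between $n^{1/2-1/(2d)}$ and $n^{1/2+1/(2d)}$. Thm. 3.3 does not apply directly here, because responses can approach old negative samples and leave almost no margin. App. B.6 shows that such obstacles delay the process by only a polylogarithmic factor.

### 3.5 Intervention to stabilize the dynamics

The refined retraining process of [1] samples each model annotation from the predicted probability. For $1$-NN this probability is $0$ or $1$, so the collapse is unchanged. We use a *distance filter* instead: keep a positive sample $z$ of $\mathcal S_{m,t}$ only if $B(z,\Gamma)\subseteq A_t$.

**Proposition 3.10.** *Apply the distance filter to either process, with any $N$. If $f_0,\dots,f_T$ are $\Gamma$-local, then $\Omega^-\subseteq A_t\subseteq\Omega^{+\Gamma}$ and $|a_t-a^*|\le C\Gamma$ for all $t\le T$.*

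The filter needs only the deployed classifier and the radius $\Gamma$. It does not use the agents' costs or original features.

## 4 Impacts on Algorithmic Fairness

As in [1], suppose two groups have separate classifiers, and measure unfairness by the difference in acceptance rates. Allocating human annotations in proportion to group size keeps $K/N$ equal across groups. Because the threshold is sublinear, this can place the groups on opposite sides of it.

**Theorem 4.1 (Disparity from group size).** *Let groups $i$ and $j$ have the same features, qualifications, costs and annotators, in the setting of Thm. 3.7. Group $j$ has $K$ human annotations and $N=\lfloor N^*/\log^dK\rfloor$ agents per round. Group $i$ has $s=\lceil\log^{6d+4}K\rceil$ times as many of each. With high probability,*
$$a_t^i-a_t^j=1-a^*+o(1)\qquad\text{for all }C(sK)^{1/d}\le t\le K^b.$$
*If each group uses the distance filter with its radius from Lemma B.2, the difference is $o(1)$.*

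## 5 Conclusion & Limitations

For flexible classifiers, the share of human annotations does not determine whether retraining is safe. The relevant comparison is between the number of model annotations and the scale on which the learner generalizes. For nearest neighbor rules, it limits safe automation to fewer than $\sqrt K$ samples per round.

The results are asymptotic in fixed dimension, and we have not tested them experimentally. They assume exact best responses to the current classifier, so they do not cover the delayed responses or the linear classifiers of [1]. The exponent is sharp for the recent process, while the two exponents in Thm. 3.9 differ by $1/d$. For $k>1$ we prove that stability is lost at the threshold, but not that everyone is accepted in the same round.

## A Related Work

**Retraining under strategic settings.** Our model, welfare measures and threshold question come from Xie and Zhang [1]. Performative prediction [15] studies retraining on true labels from the induced distribution. Jagadeesan et al. [17] show how the concentration of best responses on the boundary destabilizes it. Altmeyer et al. [9] observe in simulations that retraining on people who follow recourse recommendations shifts the model. In poisoning attacks such as [16], an adversary drags an acceptance region by placing points on its boundary. Our agents are independent and take no interest in later rounds.

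**Feedback loops and model collapse.** Stabilization by real data is established in [3, 4], and by accumulation in [5, 19]. The latter also constructs families for which accumulation fails. Hardt [6] shows that a small stable signal governs suitably regularized population retraining. That analysis lets the feature distribution change but preserves its null sets, which best responses do not. Learning rates with hidden label sources are obtained in [7, 8] for a fixed feature distribution.

**Geometric tools.** The acceptance region grows much like a rapidly-exploring random tree [11]. Anand and Devroye [10] show that a planar tree with step $\epsilon$ crosses a square in $O(\epsilon^{-3/2})$ expected steps, because samples in a wedge of width $\sqrt\epsilon$ make progress. They ask whether this is tight, a question akin to the gap in Thm. 3.9. Lemma B.1 is a $d$-dimensional form of their observation for arbitrary closed sets. The exponent $(d-1)/2$ is also familiar from the approximation of convex bodies [12]. Lemma B.3 is in the spirit of the isolation lemma [18].

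## B Derivations and Proofs

### B.1 Geometry of best responses

Convexity of $\mathcal X$ and the density bounds give $cs^d\le P_X(B(z,s))\le Cs^d$ for $z\in\mathcal X$ and $s\le1$. Convexity also shows that $B(z,s)\subseteq A$ implies $\operatorname{dist}(x,A)\le\max(0,|x-z|-s)$.

We use Kneser's inequality [13]: for a nonempty bounded $E\subset\mathbb R^d$ and $\lambda\ge1$, the volume of $\{\operatorname{dist}(\cdot,E)\le\lambda s\}$ is at most $\lambda^d$ times that of $\{\operatorname{dist}(\cdot,E)\le s\}$. For $E\subseteq\mathcal X$, $s\in(0,1]$ and $u>0$, it gives
$$P_X\big(|\operatorname{dist}(\cdot,E)-s|\le u\big)\le Cu/s.\tag{1}$$

**Lemma B.1.** *Let $A\subseteq\mathcal X$ be closed and nonempty, let $D=\operatorname{dist}(\cdot,A)$, and let $z$ be a nearest point of $A$ to $x\in\mathcal X$. Suppose $0<r\le D(x)$ and $0<\epsilon\le r/8$. There is a set $U\subseteq\mathcal X$, called the $(r,\epsilon)$-tube, with*
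$$P_X(U)\ge c\,r^{(d+1)/2}\epsilon^{(d-1)/2},$$
*such that every $y\in U$ and every nearest point $z'\in A$ to $y$ satisfy*
$$r/8\le D(y)\le r,\qquad |x-z'|\le D(x)+\epsilon,\qquad |y-z|\le D(y)+\epsilon.$$

**Proof.** Place the origin at $z$ and put $u=\sqrt{r\epsilon/8}\le r/8$. Let $U$ consist of the points $y=\lambda x+v\in\mathcal X$ with $r/4\le\lambda|x|\le r/2$ and $|v|\le u$. It contains at least $r/(8u)$ balls of radius $u$ with disjoint interiors, so $P_X(U)\ge cru^{d-1}$. Since $D(\lambda x)=\lambda|x|$ and $D$ is $1$-Lipschitz, the bounds on $D(y)$ follow.

Expanding the squares and using $\lambda\le\frac12$ gives
$$\big(|y|^2-|y-z'|^2\big)+\lambda\big(|x-z'|^2-|x|^2\big)=2\langle v,z'\rangle-(1-\lambda)|z'|^2\le2u^2=r\epsilon/4.$$
Both terms on the left are nonnegative, by the optimality of $z'$ for $y$ and of $z$ for $x$. The first is at least $\frac r4(|y|-D(y))$. The second is at least $\frac r2(|x-z'|-D(x))$. This proves the last two inequalities. ∎

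### B.2 Proofs of Theorem 3.3 and Proposition 3.4

**Theorem 3.3.** Take an $r$-net of $\mathcal X$ with at most $Cr^{-d}$ points, and fix $x$ in it. In a round with $A_t\ne\emptyset$, define a target set. If $D_t(x)\ge r$, it is the $(r,\gamma/8)$-tube of $x$. Otherwise it is $B(x,r/2)$.

Both sets have probability at least $cr^{(d+1)/2}\gamma^{(d-1)/2}$. An agent in the target is accepted, so its presence keeps $A_{t+1}$ nonempty. By the bound on $N$ and a union bound, with probability at least $1-\alpha/2$ the target contains an agent for every net point and every $t<T$.

Let $z'$ be the response of the first such agent. If $D_t(x)<r$, then $|x-z'|\le2r$, so $D_{t+1}(x)\le2r$. If $D_t(x)\ge r$, let $\xi_t$ indicate that $B(z',\gamma)\subseteq A_{t+1}$. Lemma B.1 gives
$$D_{t+1}(x)\le D_t(x)+\gamma/8-\gamma\xi_t.\tag{2}$$
Set $\xi_t=1$ in all other cases, including those in which the target is missed.

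Each $\xi_t$ equals $1$ with conditional probability at least $\frac12$. By Hoeffding's inequality, the sum of $m$ consecutive terms is below $m/4$ with probability at most $e^{-m/8}$. Hence, with probability at least $1-\alpha/2$, this happens for no net point and no interval of length $m\ge m_0=CL$. The condition $\gamma\le cr/L$ ensures $m_0\gamma/8\le r$.

Fix $t\ge8/\gamma$, so that $t\ge m_0$. If $D_s(x)\ge r$ for all $s<t$, summing (2) gives $D_t(x)\le1-t\gamma/8\le0$. Otherwise, let $s<t$ be the last round with $D_s(x)<r$. Then $D_{s+1}(x)\le2r$, and (2) applies from round $s+1$ on. The increments sum to at most $m_0\gamma/8$ if there are fewer than $m_0$ of them, and to at most zero otherwise. So $D_t\le3r$ on the net, and $D_t\le4r\le R$ everywhere. ∎

**Proposition 3.4.** Put $s=c(KN)^{-1/d}$, so that $s\le cK^{-2/(d+1)}$. Condition on the history up to $\mathcal S_{m,t}$, and count oppositely labeled pairs in $\mathcal S_{t+1}$ at distance at most $s$.

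By (1), the expected number of pairs of human samples is at most $CK^2s^{d+1}$. The expected number of mixed pairs is at most $CKNs^d$. There are no pairs of model samples, because rejected agents are more than $R$ away from $A_t$.

For small $c$, with probability at least $\frac12$ there is no such pair. In that case $\max(0,1-\operatorname{dist}(\cdot,\text{positive samples})/s)$ fits the data, so $h_{t+1}$ is $(C/s)$-Lipschitz. The learner therefore has margin $c(KN)^{-1/d}$. Also $A_0\ne\emptyset$ with high probability. The assumed bound on $N$ implies $N\ge C(\log K)(KN)^{(d-1)/(2d)}$ for large $K$, and Thm. 3.3 applies with $r=R/4$. ∎

### B.3 Proof of Theorem 3.6

Put $H=m\Gamma$. For $p\in\mathcal X$, define
$$\mathcal C(p)=\{y\in\mathcal X:\ |y-p|\le\operatorname{dist}(y,\Omega)+2\Gamma\}.$$
Locality gives $D_t\le\operatorname{dist}(\cdot,\Omega)+\Gamma$. Hence an accepted agent whose response is within $\Gamma$ of $p$ starts in $\mathcal C(p)$. We claim that
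$$P_X(\mathcal C(p))\le CH^{(d-1)/2}\qquad\text{for all }p\in\Omega^{+H}.\tag{3}$$

Choose $o\in\Omega_0$ with $u=|p-o|\le r_0+H$. Let $y\in\mathcal C(p)$ have $s=|y-p|>2\Gamma$. Then $y\notin\Omega$, so $|y-o|\ge\operatorname{dist}(y,\Omega)+r_0\ge s+r_0-2\Gamma$. This implies $u\ge r_0/2$ and $s+u-|y-o|\le3H$. If $\theta$ is the angle between $y-p$ and $p-o$, then
$$2su(1-\cos\theta)=(s+u)^2-|y-o|^2\le9H.$$
It follows that $(s\sin\theta)^2\le2s^2(1-\cos\theta)\le18H/r_0$. So $\mathcal C(p)$ is covered by $B(p,2\Gamma)$ and a cylinder of radius $C\sqrt H$, which proves (3).

Now suppose that the classifiers are local and some $A_t$ contains a point at distance more than $H$ from $\Omega$. This point is within $\Gamma$ of a positive model-annotated sample in $\mathcal S_t$, which lies in an earlier acceptance region. Repeat the argument until reaching a sample in $\Omega^{+\Gamma}$. The resulting chain has at least $m$ samples.

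Let $z_1,\dots,z_m$ be its first $m$ samples in order of time. They lie in $\Omega^{+H}$, and the agent who produced $z_{j+1}$ started in $\mathcal C(z_j)$. There are at most $NT\cdot W^{m-1}$ choices for the indices of these agents. Each agent's original features are independent of earlier rounds, so by (3) a given choice has probability at most $(CH^{(d-1)/2})^{m-1}$. A union bound finishes the proof. ∎

### B.4 Proof of Theorem 3.7

**Lemma B.2.** *In the setting of Thm. 3.7 or Thm. 3.8, put $\Gamma=C_1(\ell/K)^{1/d}$ with $C_1$ large. With high probability, for all $t\le K^b$:*

*(a) every $B(x,\Gamma)$, $x\in\mathcal X$, contains at least $k$ human samples of $\mathcal S_t$;*

*(b) $f_t$ is $\Gamma$-local, and remains so if any model-annotated samples are deleted.*

*The same holds under the distance filter, and for the cumulative process with a single human batch $\mathcal S_{o,0}$.*

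**Proof.** Part (a) follows from a Chernoff bound over a $\Gamma/2$-net. It implies $\min(\rho_+,\rho_-)\le\Gamma$, so the decision at $x$ depends only on the samples in $B(x,\Gamma)$.

Consider first the human samples alone. We claim that the rule accepts $x$ if $B(x,\Gamma)\subseteq\Omega$, and rejects $x$ if this ball misses $\Omega$. For noiseless annotations this is immediate.

For $k\ge C\log K$, condition on the features. Balls cut out at most $(K+1)^{d+1}$ subsets of them. Consider those subsets that have at least $\kappa$ points and lie entirely inside or entirely outside $\Omega$. By Hoeffding's inequality, with high probability the label $\mathbf 1_\Omega$ leads by more than $d+1$ in each of them. Almost surely no sphere contains more than $d+1$ human samples. Applying both facts to the ball of radius $\min(\rho_+(x),\rho_-(x))$ proves the claim.

Now add the model-annotated samples. Negative ones can only shrink the acceptance region, and positive ones matter only within distance $\Gamma$. This gives the upper inclusion in Def. 3.5. The lower inclusion follows by induction on $t$. A negative model-annotated sample is more than $R>\Gamma$ away from an earlier acceptance region, hence from $\Omega^-$, and cannot affect decisions there. ∎

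*Part 1.* Take $m=\lceil(2b+3)\log K\rceil$. If $N\le\ell^{-d/2}N^*$, then
$$N(m\Gamma)^{(d-1)/2}\le C\ell^{-d/2+(d^2-1)/(2d)}=C\ell^{-1/(2d)}\to0.$$
Thm. 3.6 gives $\Omega^-\subseteq A_t\subseteq\Omega^{+m\Gamma}$ with high probability. By (1), $|a_t-a^*|\le Cm\Gamma=o(1)$.

*Part 2.* The $1$-NN rule accepts every positive sample $z$ of $\mathcal S_{m,t}$. The negative model-annotated samples are more than $R$ away from $z$. For $\gamma=cK^{-1/d}$, with probability at least $\frac12$ no fresh human sample lies in $B(z,2\gamma)$, and then $B(z,\gamma)$ is accepted. So the rule has margin $\gamma$.

Apply Thm. 3.3 with $r=1/\ell$. It requires $N\ge C\ell^{(d+3)/2}N^*$, which holds for large $K$. Every agent is then accepted and moves at most $4/\ell$. Since $\eta$ is continuous almost everywhere, dominated convergence gives $q_t=\bar q+o(1)$.

*Part 3.* The rules $f_t$ and $f_t^o$ differ only within $\Gamma$ of the $N$ model-annotated samples. This set has probability at most $CN\Gamma^d\le CN\ell/K$. The rule $f_t^o$ differs from $\mathbf 1_\Omega$ only on $\Omega^{+\Gamma}\setminus\Omega^-$, which has probability at most $C\Gamma$ by (1). ∎

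For agents who do not move, the chain argument of App. B.3 applies with $B(p,\Gamma)$ in place of $\mathcal C(p)$, and needs only the upper inclusion in Def. 3.5. Its bound becomes $NT(CN\Gamma^d)^{m-1}$. This proves the comparison made after Thm. 3.7.

### B.5 Proof of Theorem 3.8

The proofs of parts 1 and 3 above apply unchanged. For the remaining claim, we show that the randomness of the human samples leaves few nearly optimal responses. Put $\epsilon=c_2\Gamma/\ell$ with $c_2$ small.

**Lemma B.3.** *Fix $x\in\mathcal X$ and a finite multiset of positive samples. Add $K$ fresh human samples, and let $A$ be the $k$-NN acceptance region, with $D=\operatorname{dist}(\cdot,A)$. With high probability, if $0<D(x)<\infty$, then $A\cap B(x,D(x)+\epsilon)$ is covered by $\Lambda=C\ell^{d+1}$ balls of radius $\epsilon$.*

**Proof.** It suffices to bound the probability that the conclusion fails while property (a) of Lemma B.2 holds. We may take the number of human samples to be Poisson with mean $K$, since conditioning on the value $K$ multiplies probabilities by at most $C\sqrt K$. The positive and negative human samples are then independent Poisson processes. Condition on the positive ones, which fixes $\rho_+$.

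Take a maximal $\epsilon$-separated subset of $\mathcal X$, and keep its points $g$ with $\rho_+(g)\le\Gamma+\epsilon$. Call such a point
$$\text{weak if }\ \rho_-(g)\ge\rho_+(g)-2\epsilon,\qquad\text{strong if }\ \rho_-(g)\ge\rho_+(g)+6\epsilon.$$
Weakness depends only on the open ball with the smaller radius. A weak point is strong if the annulus between the two radii contains no negative sample. This annulus has expected count at most $CK\Gamma^{d-1}\epsilon\le\log2$. So a weak point is strong with conditional probability at least $\frac12$.

Both events depend only on $B(g,2\Gamma)$. Color the points with $C(\Gamma/\epsilon)^d\le C\ell^d$ colors, so that points of one color are more than $4\Gamma$ apart. Within a color, the outcomes at different points are independent. The probability that a color has $m$ weak points, and none of the $m$ closest to $x$ is strong, is therefore at most $2^{-m}$. Take $m=\lceil C\log K\rceil$. With high probability, at most $\Lambda$ weak points are closer to $x$ than every strong point.

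Let $a\in A\cap B(x,D(x)+\epsilon)$, and let $g$ be a point of the separated set within $\epsilon$ of $a$. By (a), $\rho_+(a)\le\Gamma$. Since $\rho_\pm$ are $1$-Lipschitz, $g$ is kept and is weak. Also $|x-g|\le D(x)+2\epsilon$. On the other hand, every strong point $g'$ has $B(g',3\epsilon)\subseteq A$, so $|x-g'|\ge D(x)+3\epsilon$. Thus $g$ is one of the $\Lambda$ points above. ∎

Put $\gamma=c_1(k/K)^{1/d}$ with $c_1$ small. Then $\Gamma\le C\gamma$, and $\epsilon\le\gamma/2$ for large $K$. By a Chernoff bound over a net, with high probability every ball of radius $2\gamma$ contains fewer than $\kappa$ samples of each human batch. We apply all single-round bounds with a larger $b$, so that they hold in all rounds simultaneously.

By Lemma B.2, $A_{t+1}\subseteq A_t^{+2\Gamma}$, even if the negative model-annotated samples are deleted. Those samples are more than $R>3\Gamma$ away from $A_t$, so deleting them does not change $A_{t+1}$. Hence Lemma B.3 applies to each $A_t$, conditionally on the preceding model annotations.

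Fix $x$ in an $R/2$-net, and suppose $D_t(x)\ge R/4$. The expected number of agents in its $(R/4,\epsilon)$-tube is at least
$$cN\epsilon^{(d-1)/2}\ge c\,\ell^{(3d+3)/2}\ge2\kappa\Lambda$$
for large $K$. With high probability there are at least $\kappa\Lambda$ of them. By Lemmas B.1 and B.3, some $\kappa$ of their responses lie in one ball of radius $\epsilon$. Let $z$ be one of these responses.

In the next round, every $a\in B(z,\gamma)$ has $\rho_+(a)\le\gamma+2\epsilon\le2\gamma<\rho_-(a)$, and is accepted. Since $|x-z|\le D_t(x)+\epsilon$, we obtain
$$D_{t+1}(x)\le D_t(x)-\gamma/2\qquad\text{whenever }D_t(x)\ge R/4.$$
The inclusion $A_{t+1}\subseteq A_t^{+2\Gamma}$ also gives $D_{t+1}(x)\ge D_t(x)-2\Gamma$ in every round.

Consequently, a run of rounds with $D_t(x)>R/2$ has length at most $2/\gamma+1$. It is followed by at least $\lfloor R/(8\Gamma)\rfloor$ rounds with $D_t(x)\le R/2$, in which all agents in $B(x,R/2)$ are accepted. Since $\Gamma\le C\gamma$, such rounds make up a constant fraction of every window of length $\lceil C/\gamma\rceil$. Finally, agents in $\Omega^{+(R-\Gamma)}$ are always accepted, and (1) gives the bound on the average of $a_t$. ∎

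### B.6 Proof of Theorem 3.9

For part 2, apply Lemma B.2 with $K=n$. Locality gives $P_X(f_T\ne\mathbf 1_\Omega)\le C\Gamma+CNT\Gamma^d=o(1)$. The claim on $a_t$ follows from Thm. 3.6 as in App. B.4, with $W$ equal to the total number of agents.

For part 1, constants may depend on $N$, and we consider agents of rounds $t<T$. Put
$$L=\log n,\qquad r=L^{-3},\qquad \delta=n^{-1/d}L^{-3},\qquad w=4L\delta.$$
Let $V_t$ be the set of positive samples in $\mathcal S_t$. These sets increase and $V_t\subseteq A_t$, so it suffices to show $V_T^{+R}=\mathcal X$. Let $Q$ consist of the features of the human samples in $\mathcal S_T$ and the original features of the agents. These are at most $2n$ independent points from $P_X$, and they include every negative sample.

A *landing* is the response $z$ of an agent who moves a positive distance. It is *long* if that distance is at least $R/2$. A landing in round $t$ is a limit of rejected points, so it is equidistant from the nearest positive and nearest negative samples of $\mathcal S_t$. Call this distance its *clearance*.

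A landing is *blocked* if its clearance is at most $\delta$, and its *parent* is then a nearest positive sample of $\mathcal S_t$. Following parents from a landing leads to a positive sample that is not a blocked landing, called its *root*. An unblocked landing is its own root.

**Step 1: there are many long landings.** Suppose $V_t\ne\emptyset$ and $V_t^{+R}\ne\mathcal X$. Some point is at distance exactly $7R/8$ from $V_t$, so a new agent $x$ has $\operatorname{dist}(x,V_t)\in[3R/4,R]$ with probability at least $c$. This agent is accepted. If it moves less than $R/2$, its response is more than $R/4$ away from $V_t$, which can happen in at most $C$ rounds. Thus, except with probability $o(1)$, if $V_0\ne\emptyset$ and $V_T^{+R}\ne\mathcal X$, there are at least $cT$ long landings.

**Step 2: with probability $1-o(1)$, all clearances exceed $n^{-8}$.** Put $\sigma=n^{-3}$. With probability $1-o(1)$, the points of $Q$ are at least $4\sigma$ away from each other and from $\partial\mathcal X$. Almost surely no positive sample coincides with a negative one. Indeed, fresh points avoid the other samples, and a landing on an existing negative sample would require an earlier positive sample there.

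Suppose agent $x$ lands at $z$, with a positive sample $p$ and a negative sample $q$ both within $n^{-8}$ of $z$. Every point $p+v$ with $v\perp q-p$ and $|v|\le\sigma$ lies in $\mathcal X$ and is accepted. Let $u$ be the component of $x-p$ orthogonal to $q-p$. Take $v$ in the direction of $u$, with length $\min(|u|,\sigma)$. Optimality of $z$ gives
$$|v|^2\le|x-p|^2-|x-p-v|^2\le|x-p|^2-|x-z|^2\le2n^{-8}<\sigma^2.$$
So $|u|\le\sqrt2\,n^{-4}$, and $x$ is this close to one of at most $4n^2$ lines determined by $\mathcal S_t$. Summed over all agents, the probability of this is $O(n^3\cdot n^{-4})=o(1)$.

**Step 3: each root has few landings.** Join points of $Q$ at distance at most $4\delta$. By counting spanning trees, the probability of a component with at least $m$ points is at most $\binom{2n}{m}m^{m-2}(C\delta^d)^{m-1}$. Since $n\delta^d=L^{-3d}$, with probability $1-o(1)$ all components have at most $L$ points.

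Assign to each blocked landing a nearest negative sample at the time of landing. For a blocked landing and a blocked parent, the assigned samples are within $3\delta$ of each other. For two children of one root, they are within $4\delta$. So all blocked landings with a given root are assigned to one component, and all are within $w$ of the root.

Landings assigned to one negative sample, with clearance in $(s,2s]$, lie within $2s$ of that sample. Those from different rounds are more than $s$ apart, so there are at most $C$ of them. By Step 2, only $CL$ dyadic scales occur. Each root therefore has at most $CL^2$ landings.

**Step 4: long landings have few roots.** On the event of Step 3, the root of a long landing belongs to one of the three classes below. We show that each class has expected size $O(T/L^3)$.

*(a) Unblocked landings of agents who moved at least $r$.* Call a landing of round $t$ *spoiled* if a point of $Q$ drawn after $\mathcal S_t$, other than the agent's own features, lies within $\delta$ of it. By independence, the expected number of spoiled landings is at most $CTn\delta^d\le CT/L^3$.

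If $z$ is unblocked and unspoiled, then $B(z,\delta/2)$ is accepted in all later rounds up to $T$. Associate with $z$ the $(r,\delta/4)$-tube of its agent. If $y$ lies in the tubes of two such landings $z$ and $z'$, with $z'$ in a later round $t'$, then Lemma B.1 gives
$$|y-z'|\le D_{t'}(y)+\delta/4\le|y-z|-\delta/4.$$
Each $y$ thus lies in at most $C/\delta$ tubes. Integrating over $y$ bounds their number by $C(r\delta)^{-(d+1)/2}\le CT/L^3$.

*(b) Positive samples of agents who moved less than $r$, lying within $w$ of a long landing of a later round.* Let such an agent start at $x$ in round $t$, and put $G_t=\{y\in\mathcal X:\operatorname{dist}(y,V_t)\ge R/2\}$. On the path leading to the long landing, the point at distance $R/2$ from the landing belongs to $G_t$. Since $w\le r$, we get $\operatorname{dist}(x,G_t)\le R/2+2r$.

By (1), the expected number of agents with $|\operatorname{dist}(x,G_t)-R/2|\le2r$ is at most $CTr$. Each remaining agent in this class creates a positive sample within $R/2-r$ of some $y\in G_t$. All later sets $G_{t'}$ are then at distance at least $r$ from $y$. By packing, this happens in at most $Cr^{-d}$ rounds.

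*(c) Positive human samples $p$ lying within $w$ of a long landing of a round $t$ with $p\in\mathcal S_t$.* Every $y$ in the $(R/2,w)$-tube of that landing has $D_t(y)>0$ and $|y-p|\le D_t(y)+2w$.

Call a positive human sample *clear* if no negative human sample and no agent's original features in $Q$ lie within $6w$ of it. The ball of radius $3w$ around a clear sample is accepted from its arrival until round $T$. Number the human samples in order of arrival. Then $p$ is a *record* for $y$, meaning that no clear sample closer to $y$ has a smaller number. The size of the class is therefore at most
$$Cw^{-(d-1)/2}\int\#\{\text{records for }y\}\,dP_X(y).$$

Fix $y$ and condition on the positive human samples. Except with probability $n^{-2}$, every ball of radius $6w$ contains at most $CL$ of them. The other points of $Q$ are conditionally independent with bounded densities. The expected number of these within $6w$ of the $i$ positive human samples closest to $y$ is at most $Cinw^d\le CiL^{-4}$. By a Chernoff bound, this number is at most $i/L^2$ for all $i\ge L^4$, except with probability $ne^{-L^2}$. Then at least $i/2$ of those $i$ samples are clear.

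Clearness does not depend on the order of the human samples, and that order is uniformly random. A sample with $g$ clear samples closer to $y$ is thus a record with probability $1/(g+1)$. The expected number of records is at most $CL^4$. So the class has expected size at most $CL^4w^{-(d-1)/2}=O(T/L^3)$.

**Conclusion.** If $V_0\ne\emptyset$ and $V_T^{+R}\ne\mathcal X$, Steps 1–3 show that the long landings have at least $cT/L^2$ distinct roots, except with probability $o(1)$. By Step 4 and Markov's inequality, the three classes are this large with probability $O(1/L)$. ∎

### B.7 Proofs of Proposition 3.10 and Theorem 4.1

**Proposition 3.10.** Suppose $A_s\subseteq\Omega^{+\Gamma}$ for all $s<t$. Each retained $z\in Z_t$ satisfies $B(z,\Gamma)\subseteq A_s\subseteq\Omega^{+\Gamma}$ for some $s<t$. Locality then gives $\Omega^-\subseteq A_t\subseteq\Omega^{+\Gamma}$, which completes the induction. The bound on $a_t$ follows from (1). ∎

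**Theorem 4.1.** Group $j$ satisfies the condition in part 1 of Thm. 3.7. For group $i$ and large $K$,
$$\frac{sN}{(sK)^{(d-1)/(2d)}}\ge\frac{s^{1/2}}{2\log^dK}\ge\frac12\log^{2d+2}K\ge\log^{2d+1}(sK),$$
so part 2 applies. Hence $a_t^j=a^*+o(1)$ and $a_t^i=1$. With the filter, Lemma B.2 and Prop. 3.10 give acceptance rate $a^*+o(1)$ in both groups. ∎
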